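# The Cost of Unknown Demand in Content Delivery Networks: A Tight Logarithmic Bound on Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content delivery network (CDN) commits to a user latency before it sees its demand. We determine what this costs when requests are identical, transmission times form a metric, and latency is transmission time plus queueing time. For $m$ servers with arbitrary constant service rates, we give a deterministic, centralized policy that dispatches each request on arrival and uses no extra capacity. On every request sequence, it serves within latency $O(\psi\log m)$ at least as many requests as a clairvoyant policy can serve within $\psi$. The logarithm is necessary even for randomized policies on a line, if service rates may differ. The optimal competitive ratio for maximum latency is therefore $\Theta(\log m)$. If no extra latency is allowed, the best fraction of the clairvoyant throughput that can be guaranteed in expectation is $1-1/e$.

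## I. Introduction

A CDN directs client requests to surrogate servers spread over the Internet. Its service level agreement (SLA) names a latency, and it pays a penalty for each request that misses it. A nearby server may have a long queue, while an idle server may be far away. The routing policy must balance these two delays.

Alam and Marbach [1] showed that in a market of two CDNs, the one that promises the better latency earns at least four times the revenue of its rival. They then asked how to route requests so as to keep the promise. For Poisson demand of known intensity, they proved that a static policy is asymptotically optimal as all rates grow.

We ask what a CDN can promise when nothing is known about the demand. Requests may come in bursts, move between regions and use the entire capacity of the network. In the last case, a backlog created by a routing mistake may never drain.

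We compare with a clairvoyant policy that has the same $m$ servers and a latency target $\psi$. For identical requests, metric transmission times and constant service rates, we prove the following.

* A centralized policy matches the clairvoyant throughput with latency $O(\psi\log m)$. The bound does not depend on the geography, the service rates, the load or the length of the input (Theorem 2).
* No policy achieves a smaller order on all networks (Theorem 1).
* With latency $\psi$ itself, the best guarantee is a fraction $1-1/e$ of the clairvoyant throughput (Theorem 3).

For comparison, routing each request to the server with the least latency can lose a factor $\Omega(m)$. When requests have arbitrary sets of permitted servers instead of a metric, online algorithms face a lower bound of $\Omega(m)$ [4]. Our upper bound also holds, with probability tending to one over any fixed horizon, for the exponential servers of [1] under the scaling used there.

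Section II gives the model and the lower bounds. Section III reviews earlier work and develops the routing policies. Section IV lists open questions.

## II. Relationship between Network Size and Guaranteed Latency

### A. The Model

*1) Model of the CDN.* There are $m\ge2$ surrogate servers in a metric space, whose distance $d$ is the transmission time. Server $i$ has rate $\mu_i>0$ and a first-come-first-served queue, initially empty. It also has a sequence of completion times, called *slots*. At each slot one request leaves, if any is present. A slot is processed before any arrival at the same instant.

A server has *constant rate* if its slots are the multiples of $1/\mu_i$. It is *exponential* if its slots form a Poisson process of rate $\mu_i$.

As in [1], a request from location $p$ that finds $n_i$ requests at server $i$ has latency
$$d(p,i)+\frac{n_i+1}{\mu_i}.$$
At a constant-rate server, the request leaves within time $(n_i+1)/\mu_i$.

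*2) Model of the demand.* The demand is an arbitrary finite sequence of arrival times and locations. A policy either sends a request to a surrogate on arrival or *rejects* it, leaving it to the origin server. Decisions are final.

An *online* policy knows the network and all past arrivals and slots. A *clairvoyant* policy also knows the future. Let $J^*(\psi)$ be the largest number of requests that a clairvoyant policy can serve with latency at most $\psi$. Removing requests never lengthens a queue, so we may assume that this policy rejects all other requests. The input does not depend on the random choices of a policy.

*3) Assumptions.* Divide time into *periods* $[(t-1)\psi,t\psi)$, $t\ge1$. The servers are *steady for $\psi$* if every server with $\mu_i\psi\ge1$ has a known positive integer $c_i$ with the following property: both $\mu_i\psi$ and its number of slots in each period lie in $[c_i,2c_i]$. Constant-rate servers are steady for every $\psi$, with $c_i=\lfloor\mu_i\psi\rfloor$.

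### B. Two Natural Policies

A static policy ties each location to one server. Its latency grows without bound if one location produces enough requests for two servers. The obvious dynamic policy also does badly.

**Lemma 1.** *Consider the policy that always chooses the least latency, breaking ties by server index. It can incur latency at least $m$ on an input that a clairvoyant policy serves entirely within latency $3$.*

*Proof.* Put server $i$, with constant rate $1$, at the point $2i$ of a line. At each integer time, in a fixed order, two requests appear at server $1$ and one at each of the servers $2,\dots,m-1$. Sending one request from each of the servers $1,\dots,m-1$ to the next server gives latency at most $3$.

The least-latency policy preserves the coordinatewise order of queue vectors. Indeed, if the smaller system chooses a server at which the two queues are equal, the larger system chooses it too. So the queue vector just before each batch is nondecreasing in time. If it is unbounded, we are done. Otherwise it reaches a fixed point $q$, at which every server receives exactly one request per batch.

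Draw an arc from the origin of each request in such a batch to its server. Out-degree minus in-degree is $1$ at server $1$, $-1$ at server $m$, and $0$ elsewhere. Hence there is a directed path from $1$ to $m$. Each arc $i\to j$ on it satisfies $2|i-j|+q_j\le q_i+1$, and so $q_i-q_j\ge|i-j|$. Thus $q_1\ge m-1$. ∎

### C. A Lower Bound for Every Policy

The next construction hides the future demand in a random chain of nested sets, as Azar, Naor and Rom [15] did for permanent jobs. Here queues drain and distant servers may help, so the stages must also run on separate time scales.

**Theorem 1.** *For every integer $D\ge1$, there are at most $2^{10D}$ constant-rate servers on a line and a random request sequence with these properties.*

1. *A clairvoyant policy always serves every request within latency $6$.*
2. *With probability at least $1/2$, any given online policy, even a randomized one, fails to serve some request within latency $D$.*

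*The same holds with $(4D)^{8D}$ servers of equal rate.*

*Proof.* Let $K=8D$, $b=2D$ and $W=4Db^K$.

*The network.* Put servers at consecutive integers, grouped into $2^K$ cells. A cell consists of a central *hub* and $D$ servers on each side. There are $2^K(2D+1)\le2^{10D}$ servers.

Halving the line $j$ times gives the intervals of depth $j$. The depth of a cell boundary is the least depth of an interval that ends there. Give rate $b^j$ to the $D$ servers on each side of a boundary of depth $j$. Give each hub the rate that makes the total rate of its cell $W$. This rate is at least $W/2\ge b^K$.

*The demand.* Let $I_0$ be the whole network, and let $I_{j+1}$ be a uniformly random half of $I_j$. Stage $j$, for $0\le j<K$, lasts
$$T_j=2^{K-j-1}W/b^{j+1}$$
unit steps. At the start of each step, $\mu_i$ requests appear at every server $i\in I_j$. In the first step of the stage, $W$ extra requests appear at every hub of $I_j$.

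*The clairvoyant policy.* Suppose that $I_j$ has empty queues when stage $j$ begins. Pair the hubs of $I_{j+1}$ with those of the other half of $I_j$, and treat the pairs in turn for $W/b^{j+1}$ steps each.

In each such step, every server from the hub in $I_{j+1}$ up to, but excluding, its partner sends $b^{j+1}$ of its new requests to the next server in that direction. All these servers have rate at least $b^{j+1}$, so they have enough new requests. Other requests stay where they appear.

This shifts a backlog of $W$ from each hub of $I_{j+1}$ to its partner, so $I_{j+1}$ ends the stage empty. A hub never holds more than $2W+\mu_i\le5\mu_i$ requests, and any other server holds at most $\mu_i$. Every latency is at most $6$.

*The online policy.* Say that it *fails* if it rejects a request or gives it latency above $D$. If it has not failed before stage $j$, let $Z_j$ be the number of queued requests that originated in $I_j$, counted at the start of that stage and divided by $2^{K-j}W$. Otherwise let $Z_j=2D$. Define $Z_K$ in the same way at the end of the last stage.

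Without a failure, every request leaves within $D$ steps. A cell produces at most $2W$ requests per step. Hence $0\le Z_j\le2D$.

Suppose there is no failure by the end of stage $j$. During the stage, $2^{K-j}W(T_j+1)$ requests appear in $I_j$. Requests from $I_j$ use only servers within distance $D$ of it, whose total rate is at most $2^{K-j}W+2Db^j$. So the number of queued requests from $I_j$ grows by at least
$$2^{K-j}W-2Db^jT_j=\tfrac12\,2^{K-j}W.$$
The choice of $I_{j+1}$ within $I_j$ is independent of everything the policy has seen. Therefore
$$E[Z_{j+1}]\ge E[Z_j]+\tfrac12\Pr(\text{no failure by the end of stage }j).$$
Summing gives $2D\ge4D\Pr(\text{no failure})$, as required.

*Equal rates.* Put $(4D)^K$ servers of rate $1$ at consecutive integers. Let $I_{j+1}$ be a uniformly random one of $4D$ equal subintervals of $I_j$, and let $T_j=|I_{j+1}|$. In stage $j$, each server of $I_j$ gets one request per step and one extra request at the start.

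The clairvoyant policy pairs the servers of $I_{j+1}$ with those of another subinterval and shifts one request per step as above. Its queues never exceed $3$. For an online policy that has not failed, the number of queued requests from $I_j$ grows by at least $|I_j|-2DT_j=|I_j|/2$. The same argument applies, with $Z_j$ normalized by $|I_j|$. ∎

### D. Discussions

The policy in Theorem 1 sees the whole network without delay. Its loss comes only from not knowing which region to empty before the next burst. The next section shows that a logarithmic allowance is enough on every network.

## III. Routing Policies for Unknown Demand

### A. Background

The closest earlier work is by Awerbuch, Kutten and Peleg [2], who gave a polylogarithmic competitive ratio for job scheduling in a network of processors. Their algorithm is distributed, which ours is not. Alon, Kalai, Ricklin and Stockmeyer [3] proved a lower bound of $\Omega(\log m/\log\log m)$ for the maximum delay of distributed algorithms on hypercubes, expanders and graphs of large girth. To our knowledge, the optimal order for centralized policies was not known.

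With arbitrary sets of permitted servers, maximum flow time has a lower bound of $\Omega(m)$ even for unit jobs [4]. Better guarantees in that setting use faster servers [4] or reject a fraction of the jobs [5].

Our hierarchies follow Räcke's method for oblivious routing [6], in the minimax form of Andersen and Feige [7]. They use the random partitions of [8], [9] and the record-counting argument behind Cohen's least-element lists [13]. Bansal and Feldheim [10] applied routing hierarchies to load balancing with random arrivals; see also [11]. Distance and delay were treated together on trees in [12]. The potential in Lemma 3 is a two-sided form of the exponential potential of [14].

Two steps keep our loss to one logarithm. Lemma 4 bounds queue space and forwarding load together, with capacities on the servers and no dependence on their ratios. Lemma 6 converts an overload in forwarding into extra distance, so no extra capacity is needed.

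### B. Redirection Policy with Logarithmic Slack

Assume that the servers are steady for $\psi$. Discard those with $\mu_i\psi<1$, which cannot serve anything within $\psi$. Put
$$L=\lceil300(1+\ln m)\rceil,\qquad H=10^4L.$$
We do not optimize constants. Group the periods into *rounds* of $H$ periods. For a vector $x$ and a set $A$ of servers, write $x(A)=\sum_{i\in A}x_i$.

A server is *eligible* for a location if it is within distance $\psi$ of it. Let $G$ be the graph joining servers at distance at most $2\psi$. Any two servers eligible for the same location are adjacent in $G$. We can therefore treat each component of $G$ separately, and we fix one component $V$. For $A\subseteq V$, define two boundaries:

* $\partial A$ is the set of servers in $A$ with a $G$-neighbor outside $A$.
* $\Gamma A$ is the set of servers, on either side of the cut $(A,V\setminus A)$, within distance $6\psi$ of a server on the other side.

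The policy first decides whether to admit a request. It then gives the request an eligible *home* server. Finally, a table prepared at the end of the previous round may redirect the request from its home.

*1) Admission.* Give each server $c_i$ fictitious slots in each of the periods $-3,\dots,0$. Form a bipartite graph by joining each request of period $t$ to the slots of its eligible servers in periods $t-4,\dots,t-1$. These slots are already known when the request arrives. They are used only for accounting.

Admit a request if it and all previously admitted requests can be matched to distinct slots.

At the end of period $t$, examine the slots of period $t-4$ one at a time. Keep a slot if it and all previously kept slots can be matched to distinct admitted requests. All neighbors of these slots have already arrived. For each slot that is not kept, create a *dummy* at its server, belonging to period $t$.

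Admitted requests and dummies are called *items*. Dummies are routed like requests but never join a queue.

For an interval $I$ of periods, let $\sigma_i[I]$ be the number of slots of server $i$ in the periods $t-4$, $t\in I$. Thus $|I|c_i\le\sigma_i[I]\le2|I|c_i$.

**Lemma 2.** *At least $J^*(\psi)$ requests are admitted. Moreover, there is an assignment $M$ of items to eligible servers such that*
$$0\le a_i^*[1,t]-\sigma_i[1,t]\le6c_i\quad\text{for all }i,t,\tag{1}$$
*where $a_i^*[I]$ counts the items of the periods $I$ that $M$ assigns to $i$.*

*Proof.* The clairvoyant queue at $i$ never exceeds $\mu_i\psi\le2c_i$. So in periods $t,\dots,t'$, this server receives at most $2c_i$ more requests than it has slots. Period $t'$ has at most $2c_i$ slots, while periods $t-4,\dots,t-1$ have at least $4c_i$. The number received is therefore at most the number of slots in periods $t-4,\dots,t'-1$.

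This is Hall's condition for the requests sent to $i$, since their neighborhoods at $i$ are intervals. Hence the graph has a matching of size $J^*(\psi)$.

The matchable subsets of either side of a bipartite graph form a matroid [19], so greedy selection finds one of maximum size. This proves the first claim. Applied to the slots, it shows that the kept slots can be matched perfectly with the admitted requests. Match each dummy to the slot that created it, and let $M$ be the resulting assignment.

Every slot of a period at most $t-4$ is matched to an item of a period at most $t$. Such items use only slots of periods at most $t-1$. Three periods contain at most $6c_i$ slots of server $i$, which gives (1). ∎

The assignment $M$ depends on the future. It appears only in the analysis.

*2) Home servers.* Let $a_i[I]$ count the items of the periods $I$ whose home is $i$.

**Lemma 3.** *Eligible homes can be chosen on arrival so that every round $I$ satisfies*
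$$|a_i[I]-\sigma_i[I]|\le Hc_i/8\quad\text{for all }i.\tag{2}$$

*Proof.* Let $P=400$ and $f(z)=\cosh(z/P^2)$. Split the round into blocks of $P$ periods. Maintain numbers $\ell_i$, set to zero when the round begins, and let $\Phi=\sum_if(\ell_i)$.

Giving an item the home $i$ adds $1/c_i$ to $\ell_i$. Choose the eligible home that minimizes the resulting $\Phi$. At the end of a block $B$, subtract $\gamma_i=\sigma_i[B]/c_i$ from each $\ell_i$.

Let $\alpha_i=a_i^*[B]/c_i$. By (1), $|\alpha_i-\gamma_i|\le6$. Both $\alpha_i$ and $\gamma_i+1$ are at most $3P$.

Write $\ell_i$ for the value after the subtraction. During the block, the value was at most $\ell_i+\gamma_i$. An item that $M$ assigns to $i$ could have been given the home $i$. By convexity, its actual home increased $\Phi$ by at most $f'(\ell_i+\gamma_i+1)/c_i$. The subtraction at $i$ increased $\Phi$ by at most $-\gamma_if'(\ell_i)$. Thus
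$$\Phi_{\rm new}-\Phi_{\rm old}\le\sum_i\Big(\alpha_i\big[f'(\ell_i+\gamma_i+1)-f'(\ell_i)\big]+6|f'(\ell_i)|\Big).$$

We have $|f'|\le f/P^2$, $f''=f/P^4$, and $f(z+h)\le2f(z)$ for $0\le h\le3P$. The right side is therefore at most $24\Phi_{\rm new}/P^2$. It follows that $\Phi_{\rm new}\le e^{25/P^2}\Phi_{\rm old}$.

At the end of the round, $\Phi\le m\,e^{25H/P^3}$. Hence
$$|\ell_i|\le P^2\ln(2m)+25H/P\le H/8.\qquad∎$$

The errors in (2) may accumulate over many rounds. The remaining steps cancel them.

*3) Hierarchies.* A *hierarchy* is a finite rooted tree whose nodes are labelled by subsets of $V$, called clusters. The root is $V$, the children of a node partition it, and the leaves are singletons. A node may have just one child.

Each node has a *representative* in $V$, which need not belong to its cluster. The leaf $\{u\}$ is represented by $u$. A non-root node $C$ is a *link* if its representative $i_C$ differs from the representative $j_C$ of its parent. Each link has a *route* from $i_C$ to $j_C$, consisting of distinct servers of $V$ with consecutive distances at most $6\psi$.

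Let $o$ be the representative of the root, and let $\delta_i$ be the $i$th unit vector. Every vector $x$ on $V$ satisfies
$$x=x(V)\delta_o+\sum_{\text{links }C}x(C)(\delta_{i_C}-\delta_{j_C}).\tag{3}$$
For $x=\delta_u$ the sum telescopes, and the general case follows by linearity.

Define the *load* of the hierarchy on server $i$ by
$$\Lambda_i=c(V)\mathbf 1_{\{i=o\}}+\sum_{C:\ i\in\{i_C,j_C\}}c(C)+\sum_{C:\ i\in\operatorname{route}(C)}c(\partial C),$$
where both sums run over links. The first two terms will measure queue space. The last will measure forwarding.

**Lemma 4.** *There is a distribution on finitely many hierarchies with $E[\Lambda_i]\le Lc_i$ for every $i\in V$.*

*Proof.* The case $|V|=1$ is immediate. Otherwise, it suffices to find, for each positive weight vector $w$, a hierarchy with
$$w\cdot\Lambda\le\tfrac L2\,w\cdot c.\tag{4}$$
To see this, suppose the convex hull of the load vectors misses the open set $\{z:z_i<Lc_i\text{ for all }i\}$. A separating hyperplane gives a nonzero $w\ge0$ with $w\cdot\Lambda\ge L\,w\cdot c$ for every hierarchy. Adding a small positive constant to each $w_i$ contradicts (4).

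Round the weights up to powers of two, losing a factor of at most $2$. Let $h_m=\sum_{j\le m}1/j$. We construct a random hierarchy with $E[w\cdot\Lambda]\le72h_m\,w\cdot c$. Since $144h_m\le L/2$, this proves (4).

*An auxiliary metric.* Let $N[u]$ consist of $u$ and its neighbors in $G$. Let $\hat u$ be a server of least weight in $N[u]$, and put $\hat w_u=w_{\hat u}$. Give each edge $uv$ of $G$ the length $\hat w_u+\hat w_v$, and let $\rho$ be the shortest-path metric. For $v\in N[u]$ we have $\hat w_v\le w_u$, so
$$\rho(u,v)\le2w_u.\tag{5}$$

*Clusters.* Order $V$ uniformly at random. For each integer $k$ in a range $k_0\le k\le k_1$, independently draw $R_k$ uniformly from $[2^k,2^{k+1}]$. The level-$k$ *center* of a server is the first server in the order within $\rho$-distance $R_k$ of it.

Two servers share a level-$k$ cluster if their centers agree at every level at least $k$. These clusters have $\rho$-diameter at most $2^{k+2}$. Choose the range so that level $k_0$ consists of singletons and level $k_1$ consists of $V$.

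*Representatives and routes.* The *leader* of a cluster is its member $v$ of least $\hat w_v$. Ties are broken by a second, independent random order. The cluster is represented by $\hat v$.

For a link at level $k$, take a shortest $\rho$-path from its leader to its parent's leader. Replace each vertex $v$ by $\hat v$ and remove loops. The result is a route of total $w$-weight at most $2^{k+3}$.

Finally, attach to each level-$k_0$ cluster $\{u\}$ a leaf represented by $u$. If $\hat u\ne u$, its route is $u,\hat u$. The leaves contribute at most $4\,w\cdot c$ to $w\cdot\Lambda$.

*Cost of forwarding.* Fix $u$. Say that $N[u]$ is *split* at level $k$ if two of its members have different level-$k$ centers.

Let $v$ be the first server in the order with $\rho(u,v)\le R_k+2w_u$. If $\rho(u,v)\le R_k-2w_u$, then by (5) it is the center of every member of $N[u]$. So a split requires $|R_k-\rho(u,v)|\le2w_u$. If $v$ is the $j$th nearest server to $u$, it must also come first among those $j$ servers. That event has probability $1/j$ and is independent of $R_k$.

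For any fixed $v$, the intervals $[2^k,2^{k+1}]$ have disjoint interiors, and so
$$\sum_k2^k\Pr\big(|R_k-\rho(u,v)|\le2w_u\big)\le4w_u.$$
Hence $\sum_k2^k\Pr(\text{split at level }k)\le4h_mw_u$.

Let $C_k$ be the level-$k$ cluster of $u$. If $u\in\partial C_k$, there is a split at some level at least $k$. Summing a geometric series gives
$$\sum_k2^k\Pr(u\in\partial C_k)\le8h_mw_u.$$
Multiply by $8c_u$ and sum over $u$. The routes of non-leaf links contribute at most $64h_m\,w\cdot c$ in expectation.

*Cost of queue space.* Follow the clusters containing $u$ from level $k_0$ upward. A leader that is replaced never returns, and the value $\hat w$ of the leader never increases. Every link in this chain, and the root, is the last cluster to have its leader $v$. The share of $u$ in the weighted queue-space cost of that cluster is at most $2c_u\hat w_v$.

Fix a value $2^{-s}\hat w_u$, with $s\ge0$. List the servers having this value of $\hat w$ in the order in which they enter the chain, breaking ties by index. The $j$th can become leader only if it precedes the previous $j-1$ in the second random order. This has probability $1/j$. So the expected number of leaders with this value is at most $h_m$. Summing over $s$, the expected share of $u$ is at most $4h_mc_uw_u$.

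The three contributions total at most $(4+68h_m)\,w\cdot c\le72h_m\,w\cdot c$. ∎

This distribution does not depend on the demand, so it is fixed in advance. The policy averages over it and makes no random choices.

*4) Corrections.* The surplus of the home assignment after round $r$ is
$$x^r=a[1,rH]-\sigma[1,rH],\qquad x^0=0.$$
We next compute a vector $g^r$, whose entry $g_i^r$ is the net number of items that server $i$ should give away in round $r+1$.

**Lemma 5.** *At the end of round $r$, the policy can compute an integer vector $g^r$ with $g^r(V)=0$ such that, for all $i\in V$ and $A\subseteq V$,*
$$\Big|x_i^r-\sum_{s=1}^rg_i^s\Big|\le7Lc_i,\qquad|g_i^r|\le Hc_i/4,\qquad|g^r(A)|\le4HL\,c(\Gamma A).\tag{6}$$

*Proof.* Let $e^r=a[1,rH]-a^*[1,rH]$. The policy does not know this vector. We have $e^r(V)=0$, and (1) gives, for every $C\subseteq V$,
$$e^r(C)\le x^r(C)\le e^r(C)+6c(C).\tag{7}$$

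An item increases $e^r(C)$ only if its home is in $C$ and its server under $M$ is outside $C$. Its home then lies in $\partial C$. An item decreases $e^r(C)$ only if its server under $M$ lies in $\partial C$. By (1) and (2), each assignment gives server $i$ at most $3Hc_i$ items per round. Hence
$$|e^r(C)-e^{r-1}(C)|\le3H\,c(\partial C).\tag{8}$$

For each cluster $C$, keep a counter with $Y_C^0=0$. Let $Y_C^r$ be the point nearest to $x^r(C)$ among those within $3H\,c(\partial C)$ of $Y_C^{r-1}$.

We claim that $Y_C^r$ also lies in the interval in (7). By induction, the point $Y_C^{r-1}+e^r(C)-e^{r-1}(C)$ lies in that interval. By (8), it is a permitted move. The chosen point lies between it and $x^r(C)$, which proves the claim. Consequently
$$|x^r(C)-Y_C^r|\le6c(C).$$

Average over the distribution of Lemma 4 to define
$$y^r=E\Big[\sum_{\text{links }C}Y_C^r(\delta_{i_C}-\delta_{j_C})\Big].$$
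Subtract this from the average of (3) for $x^r$, and use $|x^r(V)|\le6c(V)$. The queue-space terms of $\Lambda$ give
$$|x_i^r-y_i^r|\le6Lc_i.\tag{9}$$
A link affects $y^r(A)$ only if exactly one of $i_C,j_C$ lies in $A$. Its route then meets $\Gamma A$. The forwarding term of $\Lambda$ gives
$$|y^r(A)-y^{r-1}(A)|\le3HL\,c(\Gamma A).\tag{10}$$

It remains to round. List $V$ in depth-first preorder of a rooted spanning tree of its component of $G$. Let $\bar y^r$ be the integer vector whose prefix sums are the floors of those of $y^r$. Both vectors sum to zero. The rounding error is less than $1$ in absolute value on every interval of the list, and hence on every singleton and every subtree.

The indicator of $A$ is a constant plus a signed sum of subtree indicators, one for each tree edge crossing the cut. The lower endpoints of these edges are distinct members of $\Gamma A$. So the error on $A$ is at most $|\Gamma A|\le c(\Gamma A)$.

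Set $g^r=\bar y^r-\bar y^{r-1}$. The first and third bounds in (6) follow from (9) and (10). The first bound and (2) then give $|g_i^r|\le(H/8+14L)c_i\le Hc_i/4$. ∎

*5) Redirection tables.* The last bound in (6) allows about $L$ times more traffic across a cut than its boundary servers handle in a round. We carry this traffic by letting each item travel about $L$ times farther.

Give server $i$ a list of $U_i=Hc_i/2$ *tickets*. A *table* writes a destination server on each ticket.

**Lemma 6.** *For each $r$, there is a table in which server $j$ is named on exactly $U_j-g_j^r$ tickets, and each ticket of server $i$ names a server within distance $192L\psi$ of $i$.*

*Proof.* Put $U'=U-g^r$. The vectors $U$ and $U'$ have the same sum, and both are at least $Hc/4$ coordinatewise.

Fix $A_0\subseteq V$. Let $A_l$ be the set of servers in $V$ reachable from $A_0$ by at most $l$ hops of length at most $6\psi$. Put $h=32L$. By Hall's theorem, it is enough to show that $U(A_0)\le U'(A_h)$.

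Let $\kappa=c(A_h\setminus A_0)$. For odd $l<h$, the $16L$ sets $A_{l+1}\setminus A_{l-1}$ are disjoint, and each contains the corresponding $\Gamma A_l$. So some such $l$ has $c(\Gamma A_l)\le\kappa/(16L)$. For this $l$, (6) gives $g^r(A_l)\le H\kappa/4$. Therefore
$$U'(A_h)-U(A_0)=U'(A_h\setminus A_l)+U(A_l\setminus A_0)-g^r(A_l)\ge\frac{H\kappa}4-\frac{H\kappa}4=0.\qquad∎$$

This completes the policy. In round $1$, every item goes to its home. In round $r+1$, the first $U_i$ items with home $i$ take the tickets of $i$ from the table for $g^r$ and go directly to the named servers. All other items go to their homes.

*6) Analysis.*

**Theorem 2.** *Consider $m$ servers in any metric space that are steady for $\psi$. In particular, they may have arbitrary constant rates. On every request sequence, the deterministic online policy above serves at least $J^*(\psi)$ requests, each with latency at most $6H\psi=O(\psi\log m)$.*

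*Proof.* Lemma 2 gives the number served. By Lemma 6, each transmission time is at most $(1+192L)\psi\le H\psi$.

By (2), at least $7Hc_i/8\ge U_i$ items have home $i$ in each round. So all tickets are used, and the net number of items given away by $i$ in round $r+1$ is exactly $g_i^r$. The number of items sent to $i$ in the first $r$ rounds, minus $\sigma_i[1,rH]$, is therefore
$$x_i^r-\sum_{s<r}g_i^s.$$
By (2) and (6), its absolute value is at most $(H/8+7L)c_i\le Hc_i/4$. Hence, in any interval $I$ of whole rounds, server $i$ receives at most $\sigma_i[I]+Hc_i/2$ items.

Consider a request sent to $i$ in round $r$, and suppose that this queue was last empty in round $r_0$. Let $I$ consist of rounds $r_0,\dots,r$. Every slot of $i$ in the rounds strictly between $r_0$ and $r$ completed a request. The count $\sigma_i[I]$ consists of these slots and those of at most $2H$ other periods. Thus
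$$n_i+1\le4Hc_i+Hc_i/2\le5H\mu_i\psi.\tag{11}$$
Dividing by $\mu_i$ and adding the transmission time proves the theorem. ∎

The target $\psi$ need not be known in advance.

**Corollary 1.** *Suppose that all requests must go to surrogates and that the servers have arbitrary constant rates. The optimal competitive ratio for maximum latency, over metric networks with $m$ servers, is $\Theta(\log m)$. This holds for both deterministic and randomized policies.*

*Proof.* For the lower bound, apply Theorem 1 with $D=\lfloor(\log_2m)/10\rfloor$, placing any spare servers farther than $D$ from all requests. The ratio is at least $D/12$.

For the upper bound, let $\psi^*$ be the optimal maximum latency. Start with $\psi=\min_i(d(p,i)+1/\mu_i)\le\psi^*$, where $p$ is the location of the first request. Whenever the policy would reject, double $\psi$ and pass the request to a fresh copy that ignores earlier requests. A copy with $\psi\ge\psi^*$ rejects nothing, so $\psi$ never exceeds $2\psi^*$.

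A queue length is the largest excess of arrivals over slots in an interval ending at the present. Cut such an interval at the restarts. By (11), the piece handled with parameter $\psi$ contributes at most $5H\mu_i\psi$. These bounds form a geometric series, so every latency is at most $22H\psi^*$. ∎

**Corollary 2.** *Suppose that the servers are exponential, that $\mu_i\psi\ge3$ for all $i$, and that all requests arrive in the first $T$ periods. Then the conclusion of Theorem 2 holds with probability at least $1-2T\sum_ie^{-\mu_i\psi/27}$.*

*Proof.* Take $c_i=\lceil2\mu_i\psi/3\rceil$. By the Chernoff bound, the number of slots of $i$ in a period differs from its mean by more than a third with probability at most $2e^{-\mu_i\psi/27}$. Apply a union bound. Slots after period $T$ affect neither the latencies nor $J^*(\psi)$, so they may be replaced by steady ones. ∎

### C. Redirection Policy without Slack

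A CDN may instead keep the latency $\psi$ and accept some penalties. Give each server an independent uniform rank in $[0,1]$, fixed for all time. Offer each request to the servers in increasing order of rank, and send it to the first that can serve it within $\psi$.

This is the Ranking rule of Karp, Vazirani and Vazirani [16]. We use the gain-sharing analysis of [17], [18], together with a monotonicity property of queues.

**Theorem 3.** *For arbitrary requests and slots, this policy serves at least $(1-1/e)J^*(\psi)$ requests within $\psi$ in expectation. No online policy guarantees a larger constant on all networks.*

*Proof.* Compare one server when it is offered request sets $S\subseteq S'$. Queue lengths are integers, and each request is accepted exactly when the queue is below a threshold. By induction, the queue under $S$ is never longer than under $S'$. This has two consequences.

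(a) A request of $S$ that is accepted under $S'$ is also accepted under $S$.

(b) At least as many requests are accepted under $S'$, because the number accepted equals departures plus the final queue.

Fix a server $i$ and all other ranks. Let $O_i$ be the set of requests that the clairvoyant policy sends to $i$. For $q\in O_i$, let $\theta_q$ be the rank of the server that takes $q$ when $i$ is removed, with $\theta_q=1$ if there is none.

Now insert $i$ with rank $\omega$. Servers of smaller rank are unaffected. By (a) and induction on rank, every later server is offered a subset of what it was offered before. So if $\theta_q<1$, request $q$ is still served at rank at most $\theta_q$.

Server $i$ is offered every $q\in O_i$ with $\theta_q>\omega$. By (a), it would accept all of them if offered nothing else. By (b), it accepts at least that many requests.

When a server of rank $\omega$ takes a request, credit $e^{\omega-1}$ to the server and $1-e^{\omega-1}$ to the request. The expected credit of $i$ and the requests of $O_i$ is at least
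$$\sum_{q\in O_i}\Big(\int_0^{\theta_q}e^{\omega-1}\,d\omega+1-e^{\theta_q-1}\Big)=(1-1/e)|O_i|.$$
Summing over $i$ proves the guarantee.

For the converse, take servers of constant rate $1$, and one location for each subset of the servers. Put that location at distance $1$ from the members of the subset and $3$ from the other servers. Let all remaining distances between distinct points be $2$. This is a metric. With $\psi=2$ and all arrivals at time $1/2$, the problem is online bipartite matching. There, no randomized algorithm guarantees a constant above $1-1/e$ [16]. ∎

## IV. Conclusions

For identical requests, metric transmission times and constant service rates, a CDN can match clairvoyant throughput under every demand by relaxing its latency by a factor $O(\log m)$. In the worst case it cannot do better. If it keeps the latency fixed, it can guarantee a fraction $1-1/e$ in expectation.

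For servers of equal rate, our bounds on the latency factor still differ by $\log\log m$. The policy of Theorem 2 uses global information and has large constants, and we have not analyzed its running time. It remains open whether a distributed policy attains the same order, and whether the result extends to requests of unequal size.
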